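# Gradient Clipping at Saddle Points: Curvature bias and tight second-order guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

With clipping threshold $c$ and gradient variance $\sigma^2$, clipped SGD reduces the gradient norm to order $\min\{\sigma,\sigma^2/c\}$ and in general no further (Koloskova, Hendrikx and Stich, 2023). We ask for the second-order counterpart of this bias: how much negative curvature can clipping hide from SGD, even when Gaussian noise is added at every step?

For $L$-smooth losses whose mean has a $\rho$-Lipschitz Hessian, and for $c\ge4\sigma$, we show the following.

(i) At stable fixed points where the clipped gradients are differentiable, the worst negative curvature in dimension $d$ is exactly $\frac1d\cot(\frac{\pi}{4d})\,L\sigma^2/c^2$. The constant increases from $1$ to $4/\pi$.

(ii) Along trajectories with a small step-size $\eta$, it is of order
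$$\min\Big\{L,\ \Big(\frac{L\sigma^2}{c^2}+\sqrt{\frac{\rho\sigma^2}{c}}\Big)\sqrt{\log\frac1{\eta L}}\Big\},$$
with matching upper and lower bounds.

Decreasing the step-size therefore eventually makes this bias worse. With vanishing step-sizes, every iterate can have curvature $-\Omega(L)$, however large the threshold is.

## 1 Introduction

We consider a possibly non-convex objective $f(x)=\mathbb E_\xi f_\xi(x)$ on $\mathbb R^d$, and clipped SGD in the form used for differential privacy (Abadi et al., 2016):
$$x_{t+1}=x_t-\eta_t\big(g_t(x_t)+\nu z_t\big),\qquad g_t(x)=\frac1B\sum_{i=1}^B\operatorname{clip}_c\big(\nabla f_{\xi_{t,i}}(x)\big).\tag{1}$$
Here $\operatorname{clip}_c$ is the projection onto the ball of radius $c$. The samples $\xi_{t,i}$ and the vectors $z_t\sim\mathcal N(0,I)$ are independent. We write
$$G(x)=\mathbb E\operatorname{clip}_c(\nabla f_\xi(x)),\qquad \lambda^-(x)=\max\{0,-\lambda_{\min}(\nabla^2f(x))\}$$
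for the mean clipped gradient and the *negative curvature* at $x$.

Koloskova et al. (2023) treat $c$ as given and determine the error that it forces on $\|\nabla f\|$. A small gradient does not distinguish a minimum from a saddle. Without clipping, the noise $z_t$ pushes the iterates away from saddles. With clipping, the iterates follow $G$ rather than $\nabla f$, and two mechanisms can prevent the escape.

In the *static* mechanism, the negative curvature belongs to the clipped samples. Clipping discounts it, and a saddle of $f$ becomes a sink of the mean dynamics.

In the *dynamic* mechanism, the first-order bias keeps the iterates moving along a valley on which $f$ is constant. An unstable direction is always available, but a perturbation in that direction is damped again before it has grown large. Small step-sizes produce small perturbations, which makes this trap more effective.

Our contributions are as follows.

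- We compute the exact curvature bias at fixed points, in every dimension (Theorems 2.1 and 2.2).
- We construct dynamic traps whose depth grows like $\sqrt{\log(1/\eta L)}$ until it reaches order $L$ (Theorem 3.1).
- We prove a matching finite-time guarantee for (1), under bounded variance and with a threshold that may clip samples throughout the run (Theorem 3.3).

### 1.1 Main assumptions

**Assumption 1.1 (Smooth losses).** Each $f_\xi$ is $C^2$, with $\|\nabla^2f_\xi(x)\|\le L$ for all $x$.

**Assumption 1.2 (Bounded variance).** $\mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

**Assumption 1.3 (Lipschitz Hessian).** $\nabla^2f$ is $\rho$-Lipschitz, and $F_0:=f(x_0)-\inf f<\infty$.

The last assumption concerns only the mean. The first concerns the individual losses, and Section 2.2 shows that it cannot be replaced by smoothness of $f$.

We focus on $c\ge4\sigma$. For smaller $c$, our lower bounds apply with $c/4$ in place of $\sigma$, so the trivial bound $\lambda^-\le L$ is tight up to a constant. Unless stated otherwise, $O(\cdot)$ hides absolute constants.

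### 1.2 Related work

**Clipping bias.** Chen et al. (2020) give examples in which clipping prevents convergence, and Song et al. (2021) show that a clipped gradient field need not be conservative. Our starting point is the tight first-order analysis of Koloskova et al. (2023). We reuse their descent argument and their two-point noise. Recent analyses, such as Nekrasova et al. (2026) and Mukherjee and Liu (2026), address heavier tails and almost sure convergence. We know of no earlier characterization of the bias in curvature.

**Escaping saddles.** Jin et al. (2021) show that perturbed SGD with sub-Gaussian noise finds points with $\|\nabla f\|\le\epsilon$ and $\lambda^-\le\sqrt{\rho\epsilon}$. The idea of coupling two runs by reflecting the noise comes from their work. Private versions assume Lipschitz losses (Ganesh et al., 2023) or take $c$ large enough to pass to the unclipped iteration (Avdiukhin et al., 2024). For arbitrary gradient errors of size $\Delta$, Yin et al. (2019) design a method that reaches curvature $\tilde O(\Delta^{2/5}d^{1/5})$, with the other parameters fixed.

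**Tools from other areas.** The use of a Schur basis to study nearly Hermitian matrices follows Kahan (1975). Our upper bound adapts the Dirichlet quotient argument for backward uniqueness (Agmon and Nirenberg, 1967; Bardos and Tartar, 1973). Our first trap exploits delayed loss of stability, where the square root of a logarithm of the noise level is a known scale (Berglund and Gentz, 2002). Our second trap swaps neighbouring eigenvectors, as Eden, Kalantarov and Zelik (2013) do for parabolic equations.

## 2 Fixed Points

A *fixed point* is a zero $x^\star$ of $G$. It is *regular* if $\Pr[\|\nabla f_\xi(x^\star)\|=c]=0$, in which case $G$ is differentiable at $x^\star$.

We call a regular fixed point *stable* if all eigenvalues of $DG(x^\star)$ have non-negative real part, and *attracting* if all have positive real part. The first condition is necessary for Lyapunov stability of $\dot x=-G(x)$. The second is sufficient for local exponential convergence.

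Define
$$\gamma_d=\frac1d\cot\frac{\pi}{4d},\qquad\text{so that}\qquad \gamma_1=1,\quad\gamma_2=\frac{1+\sqrt2}{2},\quad\gamma_d\uparrow\frac4\pi .$$

### 2.1 Upper bound

**Theorem 2.1.** *Under Assumptions 1.1 and 1.2, every stable fixed point satisfies*
$$\lambda^-(x^\star)\le\gamma_d\,\frac{L\sigma^2}{c^2}.$$

*Proof sketch.* At most a fraction $\sigma^2/c^2$ of the samples is clipped at $x^\star$, so $\|DG-\nabla^2f\|\le L\sigma^2/c^2$. This alone is not enough: $DG$ is not symmetric, and general perturbation bounds lose a factor $\log d$ (Kahan, 1975). However, each clipped sample contributes a symmetric matrix plus a matrix of rank one. We test against a discrete Volterra operator in a Schur basis of $DG$, and show that its norm is at most $\gamma_d$. See Appendix B. ∎

### 2.2 Attracting saddles

**Theorem 2.2.** *Fix $d\ge1$, $L,\rho>0$, $c\ge4\sigma>0$ and $0<\lambda<\gamma_dL\sigma^2/c^2$. There is a problem with three losses that satisfies Assumptions 1.1–1.3 and has an attracting fixed point with*
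$$\nabla f(x^\star)=0,\qquad\lambda^-(x^\star)\ge\lambda .$$
*Its objective $f$ is $(2L\sigma^2/c^2)$-smooth.*

The first-order bias is zero at this point. For $d=1$, the point is a strict local maximum. Its negative curvature can be a constant fraction of the smoothness constant of $f$, so smoothness of $f$ alone gives no useful second-order guarantee.

## 3 Stochastic Trajectories

For the gradient norm, fixed points already exhibit the worst-case order of the bias. For curvature they do not.

### 3.1 Unavoidable curvature bias

**Theorem 3.1 (Lower bound).** *There are absolute constants $a,C>0$ with the following property. Let $L,\rho>0$, $c\ge4\sigma>0$, $\nu\ge0$, $B\ge1$ and*
$$0<\eta L\le\big(\sigma/(c+\nu)\big)^C.$$
*Then there are a problem with two losses, satisfying Assumptions 1.1–1.3 in dimension $O(\sqrt{\log(1/\eta L)})$, and a point $x_0$ for which the following holds. For all deterministic step-sizes $0<\eta_t\le\eta$ and all $T\le\infty$,*
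$$\inf_{t\le T}\lambda^-(x_t)\ \ge\ a\min\Big\{L,\ \Big(\frac{L\sigma^2}{c^2}+\sqrt{\frac{\rho\sigma^2}{c}}\Big)\sqrt{\log\frac1{\eta L}}\Big\}\tag{2}$$
*with probability at least $1-\sum_{t<T}\exp(-1/\sqrt{\eta_tL})$.*

*Proof sketch.* The bias moves the iterates along a line at speed of order $\sigma^2/c$. The Hessian always has an eigenvalue of order $-\lambda$, yet every transverse perturbation contracts over one period.

In the first construction, the eigenvalues take turns being negative. In the second, the Hessian is constant along the line, and clipping carries perturbations from unstable eigenvectors to stable ones. Within a period, the logarithm of the amplification is of order $\lambda^2/(\rho\sigma^2/c)$ in the first case and $\lambda^2/(L\sigma^2/c^2)^2$ in the second. The trap holds when this is a small multiple of $\log(1/\eta L)$. See Appendix C.3. ∎

Taking $\eta$ so small that the minimum in (2) equals $L$ gives the following.

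**Corollary 3.2 (Vanishing step-sizes).** *For all $L,\rho>0$, $c\ge4\sigma>0$ and $\nu\ge0$, there are a problem satisfying Assumptions 1.1–1.3 and a starting point with this property. For $\alpha\in(0,1]$ and $\eta_t=L^{-1}(t+t_0)^{-\alpha}$,*
$$\Pr\big[\lambda^-(x_t)\ge aL\ \text{ for all }t\big]\to1\qquad\text{as }t_0\to\infty .$$

### 3.2 Convergence results

For a constant step-size $\eta$, set $V=\sigma^2/B+d\nu^2$ and
$$\epsilon=\frac{\sigma^2}{c}+\sqrt{\eta LV}+\sqrt{\frac{F_0}{\eta T}},\qquad \iota=\log\frac{1+(\sigma+\epsilon)/\nu}{\eta L}.$$

**Theorem 3.3 (Upper bound).** *Let Assumptions 1.1–1.3 hold, with $4\sigma\le c\le\infty$, $\nu>0$ and $\eta\le1/(6L)$. Then $\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|=O(\epsilon+\epsilon^2/c)$, and*
$$\frac1T\sum_{t<T}\mathbb E\,\lambda^-(x_t)=O\Big(\sqrt\iota\,\Big(\frac{L\epsilon}{c}+\sqrt{\rho\epsilon}+L\sqrt{\eta L}\Big)+\frac{\iota}{\eta T}\Big).\tag{3}$$

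The gradient bound is essentially that of Koloskova et al. (2023). The new statement is (3). A uniformly chosen iterate satisfies both bounds in expectation.

**Tightness.** Consider the problems of Theorem 3.1 with $\nu\ge\eta L\sigma$. Their $F_0$ is polynomial in the parameters. After polynomially many steps, therefore, $\epsilon=O(\sigma^2/c)$, $\iota=O(\log(1/\eta L))$, and the terms $L\sqrt{\eta L}$ and $\iota/(\eta T)$ in (3) are negligible. On the other hand, (2) holds with probability at least $1/2$ for $\frac12\exp(1/\sqrt{\eta L})$ steps. For every $T$ between these two times, (3) and the bound $\lambda^-\le L$ match (2) up to an absolute constant.

**Comparison to unclipped SGD.** For $c=\infty$, the right side of (3) vanishes as $T\to\infty$ and then $\eta\to0$. The failure in Corollary 3.2 is thus caused by clipping.

*Proof sketch (Theorem 3.3).* We reflect one Gaussian increment along the most negative eigenvector and follow the difference between the two runs. Its logarithmic growth rate is approximately minus a Rayleigh quotient of the Hessian. A perturbation of size $k$ raises this quotient at a rate of only $k^2/2$, with no need for a spectral gap. The motion of the iterates raises it at rate $O(\rho\epsilon)$. Strong negative curvature would therefore separate the runs further than their steps allow. See Appendix C.2. ∎

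**Comparison to prior work.** The guarantees for private SGD cited in Section 1.2 do not cover a threshold that keeps clipping samples. Compared with the bound of Yin et al. (2019) at $\Delta=\sigma^2/c$, (3) has exponent $1/2$ in place of $2/5$, and no power of $d$ when $\nu=\sigma/\sqrt d$.

If $c$ can be chosen freely, fix a small target $\epsilon_0$ and take
$$c\ge\sigma^2/\epsilon_0,\qquad\nu=\sigma/\sqrt d,\qquad\eta=\epsilon_0^2/(L\sigma^2),\qquad T=\lceil LF_0\sigma^2/\epsilon_0^4\rceil .$$
The gradient bound is then $O(\epsilon_0)$, and the leading term of (3) is $\sqrt{\rho\epsilon_0\log(d\sigma/\epsilon_0)}$. This iteration count is the usual first-order one, and only a finite variance is needed. The guarantee is in expectation, whereas that of Jin et al. (2021) holds with high probability.

## 4 Conclusion

Clipping biases curvature through two different mechanisms. At fixed points, the bias decays like $1/c^2$ and has an explicit sharp constant. Along trajectories, it decays only like $1/\sqrt c$ and grows as the step-size shrinks.

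Our results leave three cases open. Theorem 2.1 excludes fixed points at which the gradient norm has an atom at $c$. The traps of Theorem 3.1 use an unbounded periodic valley and polynomially small step-sizes. We also do not treat $(L_0,L_1)$-smooth losses.

## References

- Abadi et al. Deep learning with differential privacy. CCS, 2016.
- Agmon, Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. CPAM, 1967.
- Avdiukhin, Dinitz, Fan, Yaroslavtsev. Noise is all you need: private second-order convergence of noisy SGD. arXiv:2410.06878, 2024.
- Bardos, Tartar. Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines. ARMA, 1973.
- Berglund, Gentz. Pathwise description of dynamic pitchfork bifurcations with additive noise. PTRF, 2002.
- Chen, Wu, Hong. Understanding gradient clipping in private SGD: a geometric perspective. NeurIPS, 2020.
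- Eden, Kalantarov, Zelik. Counterexamples to regularity of Mañé projections in the theory of attractors. Russian Math. Surveys, 2013.
- Ganesh, Liu, Oh, Thakurta. Private (stochastic) non-convex optimization revisited. arXiv:2302.09699, 2023.
- Jin, Netrapalli, Ge, Kakade, Jordan. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. JACM, 2021.
- Kahan. Spectra of nearly Hermitian matrices. Proc. AMS, 1975.
- Koloskova, Hendrikx, Stich. Revisiting gradient clipping: stochastic bias and tight convergence guarantees. ICML, 2023.
- Mukherjee, Liu. Almost sure convergence analysis of stochastic gradient methods with clipping and additive noise. arXiv:2609.12119, 2026.
- Nekrasova et al. Weak-$L^\alpha$ noise, strong guarantees: gradient clipping under affine heavy tails. arXiv:2610.28107, 2026.
- Song, Steinke, Thakkar, Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. AISTATS, 2021.
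- Yin, Chen, Ramchandran, Bartlett. Defending against saddle point attack in Byzantine-robust distributed learning. ICML, 2019.

## A Implications of the assumptions

Write $\beta=\sigma^2/c$ and
$$\psi(x)=\min\{\|\nabla f(x)\|^2,\ c\|\nabla f(x)\|\},\qquad p(x)=\Pr[\|\nabla f_\xi(x)\|>c].$$
Both $\operatorname{clip}_c$ and $\mathrm{id}-\operatorname{clip}_c$ are $1$-Lipschitz, because $\operatorname{clip}_c$ is a projection onto a convex set. In particular, clipping does not increase variance.

**Lemma A.1** (following Koloskova et al., 2023). *Under the hypotheses of Theorem 3.3,*
$$\|G\|^2\le3\psi+\beta^2,\qquad p^2\le\frac{4\psi+16\beta^2}{c^2},\qquad\sum_{t<2T}\mathbb E\psi(x_t)\le4T\epsilon^2 .$$

*Proof.* Let $m=\nabla f(x)$.

If $\|m\|>c/2$, then $\|G-\operatorname{clip}_c m\|\le\sigma\le\frac12\|\operatorname{clip}_cm\|$. Hence $\langle m,G\rangle\ge\psi/2$ and $\|G\|^2\le\frac94\psi$. Also $p^2\le1\le4\psi/c^2$.

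If $\|m\|\le c/2$, Chebyshev's inequality gives $p\le4\beta/c$. Since $(r-c/2)_+\le r^2/(2c)$,
$$\|G-m\|\le\mathbb E\big(\|\nabla f_\xi-m\|-c/2\big)_+\le\beta/2 .$$

In both cases the first two claims hold, and $\langle m,G\rangle\ge\psi/2-\beta^2/8$. Smoothness and $\eta L\le1/6$ now give
$$\mathbb E f(x_{t+1})\le\mathbb Ef(x_t)-\tfrac\eta4\mathbb E\psi(x_t)+\tfrac\eta4\beta^2+\tfrac12\eta^2LV .$$
Summing over $t<2T$ proves the last claim. ∎

**Scaling.** In the lower bounds we measure $x$ in units of $c/L$ and $f$ in units of $c^2/L$. This makes $L=c=1$, and replaces $(\sigma,\nu,\eta,\rho)$ by $(\sigma/c,\ \nu/c,\ \eta L,\ \rho c/L^2)$.

**Bounded substitutes for quadratics.** For a symmetric $H\ne0$ with orthonormal eigenpairs $(h_j,e_j)$, put
$$F_H(x)=\ell^2\sum_jh_j\big(1-\cos(\langle x,e_j\rangle/\ell)\big),\qquad \ell=\|H\|/\rho .$$
This function is bounded, with $\nabla F_H(0)=0$ and $\nabla^2F_H(0)=H$. Its Hessian is $\rho$-Lipschitz and has norm at most $\|H\|$.

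## B Fixed-point proofs

### B.1 A discrete Volterra operator

For a unit vector $v\in\mathbb R^d$ with non-negative entries, let $M$ be the upper triangular matrix with $M_{jj}=v_j^2$ and $M_{jk}=2v_jv_k$ for $j<k$. Then $M+M^\top=2vv^\top$, so
$$\operatorname{Re}\operatorname{tr}(MA)=v^\top Av\qquad\text{for every Hermitian }A.\tag{4}$$

**Lemma B.1.** *We have $\|M\|\le\gamma_d$, with equality if all $v_j=d^{-1/2}$.*

*Proof.* Let $s=\|M\|>0$, and take real unit vectors with $Mx=sy$ and $M^\top y=sx$. For $0\le k\le d$, set
$$X_k=\sum_{j>k}v_jx_j,\qquad Y_k=\sum_{j\le k}v_jy_j,\qquad Z_k=X_k+iY_k .$$
The singular vector equations read $sy_k=v_k(X_{k-1}+X_k)$ and $sx_k=v_k(Y_{k-1}+Y_k)$. Multiplying them by $v_k$ gives
$$Z_k=\frac{s+iv_k^2}{s-iv_k^2}\,Z_{k-1}.$$

We have $Z_0\neq0$, since otherwise all $Z_k$ vanish and $y=0$. As $Z_0$ is real and $Z_d$ is imaginary, the total angle of rotation is at least $\pi/2$. By concavity,
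$$\frac\pi4\le\sum_k\arctan\frac{v_k^2}{s}\le d\arctan\frac1{ds},$$
which gives $s\le\gamma_d$.

For uniform $v$, the sequence $Z_k=e^{i\pi k/(2d)}$ solves the recursion with $s=\gamma_d$. The non-zero vectors $x_k=\sqrt d(X_{k-1}-X_k)$ and $y_k=\sqrt d(Y_k-Y_{k-1})$ then solve the singular vector equations. ∎

### B.2 Upper bound (Theorem 2.1)

At $x^\star$, write $g=\nabla f_\xi$, $H_\xi=\nabla^2f_\xi$ and $H=\nabla^2f$. Since $\operatorname{clip}_cg$ has mean zero,
$$c^2p(x^\star)\le\mathbb E\|\operatorname{clip}_cg\|^2=\operatorname{Var}(\operatorname{clip}_cg)\le\sigma^2 .$$

For $\|g\|>c$, put $w=c/\|g\|$ and $u=g/\|g\|$. The derivative of $\operatorname{clip}_c$ at $g$ is $w(I-uu^*)$. Regularity and dominated convergence give
$$J:=DG(x^\star)=H-K,\qquad K=\mathbb E\Big[\mathbf 1_{\|g\|>c}\big((1-w)H_\xi+w\,uu^*H_\xi\big)\Big].\tag{5}$$

Let $v$ be a unit eigenvector for $\lambda_{\min}(H)$. Choose an orthonormal basis of $\mathbb C^d$ in which $J$ is upper triangular, and adjust its phases so that $v$ has non-negative entries. Build $M$ in this basis.

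By stability, $\operatorname{Re}\operatorname{tr}(MJ)=\sum_jv_j^2\operatorname{Re}J_{jj}\ge0$. Using (4) twice and then Lemma B.1,
$$\lambda_{\min}(H)\ge\operatorname{Re}\operatorname{tr}(MK)=\mathbb E\Big[\mathbf 1_{\|g\|>c}\big((1-w)\,v^*H_\xi v+w\operatorname{Re}u^*H_\xi Mu\big)\Big]\ge-\gamma_dL\,p(x^\star).\qquad∎$$

### B.3 Lower bound (Theorem 2.2)

Scale to $L=c=1$, so that $\sigma\le1/4$. Choose $0<p<\sigma^2$, $0<\alpha<1$ and $0<\mu<\sigma^2/2$ with $\alpha p\gamma_d-\mu\ge\lambda$.

**The Hessian.** Take $v$ uniform, and unit vectors $u,b$ with $Mu=\gamma_db$. Put $K_0=-\alpha p\,ub^\top$. Let $H$ be the symmetric matrix that agrees with $K_0+\mu I$ on and below the diagonal. Then $H-K_0$ is upper triangular, with all diagonal entries equal to $\mu$. By (4),
$$v^\top Hv=\mu+\operatorname{tr}(MK_0)=\mu-\alpha p\gamma_d\le-\lambda .$$
Bounding $H-\mu I$ in Frobenius norm gives $\|H\|\le\sqrt2p+\mu\le2\sigma^2\le1/8$.

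**The losses.** Let $E$ be a symmetric orthogonal matrix with $Eu=-b$. For small $h>0$, choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[h,\infty)$, and satisfies $|r\chi'(r)|+|r^2\chi''(r)|\le h$. A slowly varying function of $\log r$ has these properties.

Set $f=F_H$ and $Q(x)=\frac12\chi(\|x\|)\,x^\top(\alpha E-H)x$, and define
$$f_\xi(x)=\begin{cases}f(x)+Q(x)\pm(1+h)\langle u,x\rangle&\text{with probability }p/2\text{ each},\\[2pt] f(x)-\frac p{1-p}Q(x)&\text{with probability }1-p.\end{cases}$$
Their mean is $f$. As $h\to0$, we have $\nabla Q=o(1)$ and $\nabla^2Q=\chi\cdot(\alpha E-H)+o(1)$, uniformly in $x$. The variance is therefore $p+o(1)$.

On the support of $Q$, the first two losses have Hessian $(1-\chi)H+\chi\alpha E+o(1)$. Elsewhere their Hessian is $\nabla^2f$. The third loss has Hessian norm at most $\frac18+\frac1{15}\cdot\frac98+o(1)$. So all assumptions hold for small $h$.

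**The fixed point.** The gradients at $0$ are $\pm(1+h)u$ and $0$, so the origin is a regular fixed point. By (5), as $h\to0$,
$$DG(0)\to H-\alpha p\,uu^\top E=H-K_0 .$$
All eigenvalues of the limit equal $\mu>0$, so the origin is attracting for small $h$. ∎

## C Stochastic proofs

### C.1 Preliminaries

**Lemma C.1 (Rayleigh quotient).** *Let $A$ be symmetric with $\|A\|\le L$, let $\|u\|=1$, and let $\eta L\le1/6$. Let $b$ be a random vector with $\|b\|\le L$ and $\mathbb Eb=Au+k$. Put $q=u^\top Au$ and $u_+=(u-\eta b)/\|u-\eta b\|$. Then*
$$\mathbb E\,u_+^\top Au_+\le q+\tfrac\eta2\|k\|^2+O(\eta^2L^3),\qquad \mathbb E\log\|u-\eta b\|\ge-\eta q-\eta\|k\|-\eta^2L^2 .$$

*Proof.* Let $A_0=A-qI$, so that $u^\top A_0u=0$ and $\|A_0\|\le2L$. Then
$$u_+^\top Au_+-q=\frac{-2\eta\langle A_0u,b\rangle+\eta^2b^\top A_0b}{\|u-\eta b\|^2}=-2\eta\langle A_0u,b\rangle+O(\eta^2L^3).$$
The first claim follows from
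$$\mathbb E\langle A_0u,b\rangle=\|A_0u\|^2+\langle A_0u,k\rangle\ge-\|k\|^2/4 .$$
For the second, use $\|u-\eta b\|\ge1-\eta\langle u,b\rangle$ and $\log(1-r)\ge-r-r^2$ for $|r|\le1/2$. ∎

### C.2 Upper bound (Theorem 3.3)

The gradient bound follows from Lemma A.1 and $\|\nabla f\|\le\sqrt\psi+\psi/c$. For the curvature bound, fix $t<T$ and a window length $1\le n\le T$, and put $\tau=\eta n$. Let $\mathbb E_s$ denote expectation given everything drawn before step $s$.

**Coupling.** Let $v$ be a measurably chosen unit eigenvector for $\lambda_{\min}(\nabla^2f(x_t))$, and let $Z=\langle z_t,v\rangle$. Define a second run $x'$ with the same randomness as $x$, except that $z_t$ is replaced by $z_t-2Zv$. The two runs have the same law.

The difference $w_s=x'_s-x_s$ satisfies $w_{t+1}=2\eta\nu Zv$. For $s>t$,
$$w_{s+1}=\|w_s\|(u_s-\eta b_s),\qquad u_s=\frac{w_s}{\|w_s\|},\qquad b_s=\frac{g_s(x_s')-g_s(x_s)}{\|w_s\|}.$$
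Since $\|b_s\|\le L$, the difference almost surely never vanishes. The triangle inequality gives
$$\log\frac{\|w_{t+n+1}\|}{\|w_{t+1}\|}\le W:=\log\Big(1+\frac1{|Z|}\Big)+\log\Big(1+\frac1{2\nu}\sum_{s=t+1}^{t+n}\big(\|g_s(x_s)\|+\|g_s(x'_s)\|\big)\Big).\tag{6}$$

**A slowly moving Hessian.** Remove the noise from each path: set $y_t=x_t$ and $y_{s+1}=y_s-\eta G(x_s)$, and define $y'$ from $x'$ in the same way. Then $x_s-y_s$ is a martingale, with $\mathbb E\|x_s-y_s\|^2\le\eta\tau V$ for $t\le s\le t+n$. Let
$$A_s=\int_0^1\nabla^2f\big((1-r)y_s+ry'_s\big)\,dr .$$
We have $A_t=\nabla^2f(x_t)$ and
$$\|A_{s+1}-A_s\|\le\tfrac{\eta\rho}2\big(\|G(x_s)\|+\|G(x_s')\|\big).\tag{7}$$

Write $\mathbb E_sb_s=A_su_s+k_s$. The map $\mathrm{id}-\operatorname{clip}_c$ is $1$-Lipschitz and vanishes on the ball of radius $c$, so
$$\|(\nabla f-G)(x')-(\nabla f-G)(x)\|\le L\big(p(x)+p(x')\big)\|x'-x\|.$$
Writing $\nabla f(x_s')-\nabla f(x_s)$ as an integral of Hessians, we obtain
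$$\|k_s\|\le L\big(p(x_s)+p(x'_s)\big)+\tfrac\rho2\big(\|x_s-y_s\|+\|x'_s-y'_s\|\big).\tag{8}$$

**Growth of the difference.** Since $u_{t+1}=\pm v$, iterating the first part of Lemma C.1 gives
$$\mathbb E_t\,u_s^\top A_su_s\le\lambda_{\min}(\nabla^2f(x_t))+\mathbb E_t\Delta\qquad(t<s\le t+n),$$
where
$$\Delta=\sum_{s=t}^{t+n-1}\|A_{s+1}-A_s\|+\frac\eta2\sum_{s=t+1}^{t+n}\|k_s\|^2+C_0\tau\eta L^3$$
and $C_0$ is an absolute constant. Summing the second part of the lemma and using (6),
$$-\lambda_{\min}(\nabla^2f(x_t))\le\mathbb E_t\Big[\frac W\tau+\Delta+\frac1n\sum_{s=t+1}^{t+n}\|k_s\|\Big]+\eta L^2 .\tag{9}$$
The right side is non-negative, so it also bounds $\lambda^-(x_t)$.

**Averaging.** Now take $t$ uniform on $\{0,\dots,T-1\}$. For each $0\le j\le n$, Lemma A.1 gives $\mathbb E\psi(x_{t+j})\le4\epsilon^2$. Hence
$$\mathbb E\|G(x_{t+j})\|\le4\epsilon,\qquad\mathbb E\,p(x_{t+j})^2\le32\epsilon^2/c^2,\qquad\mathbb E\|g_{t+j}(x_{t+j})\|\le\sigma+4\epsilon,$$
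and the same holds for $x'$. By (8) and $\eta V\le\epsilon^2/L$, for $1\le j\le n$,
$$\mathbb E\|k_{t+j}\|^2=O(\bar k^2),\qquad\bar k^2:=L^2\epsilon^2/c^2+\rho^2\epsilon^2\tau/L .$$
Jensen's inequality and $\mathbb E\log(1+1/|Z|)<\infty$ give $\mathbb EW=O(\iota+\log n)$, since $\iota>1$. With (7), inequality (9) becomes
$$\mathbb E\lambda^-(x_t)=O\Big(\frac{\iota+\log n}\tau+\tau\big(\rho\epsilon+\bar k^2+\eta L^3\big)+\bar k+\eta L^2\Big).\tag{10}$$

**Choice of the window.** Let $\Gamma=L\epsilon/c+\sqrt{\rho\epsilon}+L\sqrt{\eta L}$. We may assume $\sqrt\iota\,\Gamma\le L$, because $\lambda^-\le L$. Take
$$n=\min\{T,\lfloor\sqrt\iota/(\eta\Gamma)\rfloor\}\ge1 .$$
Then $\tau\le\sqrt\iota/\Gamma$ and $\rho\epsilon\tau\le L$, so $\bar k=O(\Gamma)$. Next, $n\le\sqrt\iota\,(\eta L)^{-3/2}$, so $\log n=O(\iota)$. Finally, $1/\tau\le2\Gamma/\sqrt\iota+1/(\eta T)$. Substituting into (10) gives (3). ∎

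### C.3 Lower bound (Theorem 3.1)

Scale to $L=c=1$. Write $x=(\theta,y)\in\mathbb R\times\mathbb R^m$, so that $d=m+1$, and call $\{y=0\}$ the *axis*. Both constructions have the form
$$f_\xi=f+\xi\,(\theta+R),\qquad \xi=\begin{cases}2&\text{with probability }p,\\ -2p/(1-p)&\text{otherwise},\end{cases}\tag{11}$$
for smooth functions $f,R$ and a number $0<p\le\sigma^2/8$. Note that $\mathbb E\xi=0$, $\mathbb E|\xi|=4p$ and $\mathbb E\xi^2=4p/(1-p)$.

Let $\bar p=p/(1-p/2)$. Let $H(\theta)$ and $S(\theta)$ be the $y$-blocks of $\nabla^2f$ and $\nabla^2R$ at $(\theta,0)$.

**Lemma C.2 (Trap).** *Let $N$ exceed a sufficiently large absolute constant, and let $\max\{1/p,\nu,d\}\le e^N$. Suppose that:*

1. *$\nabla f=\nabla R=0$ on the axis.*
2. *$\|\nabla^2f\|\le\Lambda$ for some $\Lambda\in[p,\frac12]$, and $\nabla^2f$ is $(1/p)$-Lipschitz. The first three derivatives of $R$ have operator norm at most $1/4$.*
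3. *For some $0<P\le pN/\Lambda$, the solution operator of*
$$\frac{dy}{d\theta}=-\big(H(\theta)/\bar p-S(\theta)\big)y\tag{12}$$
*over every interval of length $P$ has norm at most $1/4$.*

*Then (11) satisfies Assumptions 1.1 and 1.2. If $x_0=0$ and all $\eta_t\le e^{-100N}$, then $x_0,\dots,x_T$ stay within $p^2e^{-N}$ of the axis with probability at least $1-\sum_{t<T}\exp(-\eta_t^{-1/2})$.*

*Proof.* The Hessians of the losses have norm at most $\frac12+2\cdot\frac14=1$. The variance is at most $(\frac54)^2\,\mathbb E\xi^2\le8p\le\sigma^2$. Moreover $\|G\|\le1$, and $G$ is Lipschitz with constant $\Lambda+\mathbb E|\xi|/4\le2\Lambda$.

**Mean dynamics.** For $\|y\|\le1/2$, the gradient with $\xi=2$ lies within $1/2$ of $2e_\theta$, and the other gradient has norm less than $1$. In this tube,
$$G=(1-p)\nabla f-2p(e_\theta+\nabla R)+p\,\frac{2e_\theta+\nabla f+2\nabla R}{\|2e_\theta+\nabla f+2\nabla R\|},$$
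and $DG$ is $O(1/p)$-Lipschitz.

On the axis, $G=-pe_\theta$. There, $DG$ vanishes outside its $y$-block, which equals $(1-p/2)H-pS$. So the flow $\Phi_\tau$ of $\dot x=-G(x)$ moves along the axis at speed $p$, and (12) is its transverse linearization.

Put $\tau_0=P/p$ and $r=p^2e^{-7N}$. Then
$$\Lambda\tau_0\le N,\qquad\tau_0\le N/p,\qquad\tau_0+1\le e^{2N},\qquad r\ge e^{-9N}.$$
For $\|y\|\le r$, the difference $\Phi_\tau(\theta,y)-\Phi_\tau(\theta,0)$ has norm at most $re^{2N}$ on $[0,\tau_0]$. By variation of constants and condition 3, its norm at time $\tau_0$ is at most
$$\frac r4+\tau_0e^{2N}\cdot O(1/p)\,(re^{2N})^2=\frac r4+O(Ne^{-N})\,r\le\frac r2 .\tag{13}$$

**Noise.** It suffices to treat finite $T$. Split the steps into consecutive blocks, closing each block as soon as its step-sizes sum to at least $\tau_0$. The last block may be shorter.

Consider a block that starts at $t_1$ and has largest step-size $\bar\eta$. Within it, set
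$$\tau_t=\sum_{t_1\le s<t}\eta_s,\qquad U_t=\sum_{t_1\le s<t}\eta_s\big(g_s(x_s)-G(x_s)+\nu z_s\big).$$
Each coordinate of an increment of $U$ is conditionally sub-Gaussian, with variance proxy $\eta_s^2(1+\nu^2)$. Also $\sum_s\eta_s^2\le\bar\eta e^{2N}$ over the block. The maximal Azuma–Hoeffding inequality and a union bound over coordinates give
$$\Pr\Big[\max_t\|U_t\|>e^{-12N}\Big]\le2d\exp\Big(-\frac{e^{-26N}}{2d(1+\nu^2)\bar\eta}\Big)\le2e^N\exp\big(-e^{20N}\bar\eta^{-1/2}\big)\le\exp(-\bar\eta^{-1/2}).$$

The local Euler errors sum to at most $\bar\eta e^{2N}$. Outside the event above, the discrete Grönwall inequality therefore gives
$$\|x_t-\Phi_{\tau_t}(x_{t_1})\|\le\big(e^{-12N}+\bar\eta e^{2N}\big)e^{2N+1}\le r/4 .$$

Suppose that $x_{t_1}$ is within $r$ of the axis. Then the whole block stays within $re^{2N+1}+r/4\le p^2e^{-N}$ of it. By (13), a complete block ends within $r/2+\bar\eta+r/4\le r$ of the axis. Induction and a union bound over blocks finish the proof. ∎

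We apply the lemma with
$$N=\tfrac1{100}\log(1/\eta),\qquad p=\sigma^2/m_0,$$
where $m_0\ge8$ is an absolute constant fixed below. If the constant $C$ in Theorem 3.1 is large enough, then $N$ is as large as required and $\max\{1/p,\nu\}\le e^N$.

**First case, $\rho\ge p$: alternating eigenvalues.** Take $m=3$, $R=0$ and $f(x)=\lambda\ell^2f_0(x/\ell)$, where
$$f_0(\theta,y)=\sum_{j=1}^3\big(1+4\cos(\theta+2\pi j/3)\big)(1-\cos y_j).$$
Let $C_1\ge1$ bound the second and third derivatives of $f_0$, and choose
$$\lambda=\frac{\min\{1,\sqrt{\rho pN}\}}{3C_1},\qquad\Lambda=C_1\lambda,\qquad P=2\pi\ell=\frac{pN}\Lambda .$$
Then $f$ is bounded, and $p\le\Lambda\le1/3$ for $N\ge9$. The Hessian of $f$ is Lipschitz with constant
$$\Lambda/\ell=2\pi\Lambda^2/(pN)\le\min\{\rho,1/p\}.$$

The matrix $H(\theta)$ is diagonal, and each diagonal entry has mean $\lambda$ over a period. So the solution operator of (12) over length $P$ is $e^{-\lambda P/\bar p}I$, with norm at most $e^{-N/(2C_1)}\le1/4$. Lemma C.2 applies.

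One of the three cosines is always at most $-1/2$. Hence $\lambda^-\ge\lambda$ on the axis.

**Second case, $\rho<p$: swapping eigenvectors.** We first produce a rotation from symmetric matrices. Let
$$\Sigma=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad A(s)=\tfrac{\sqrt5\pi}2\,e^{3\pi s\Omega/2}\,\Sigma\,e^{-3\pi s\Omega/2}.$$
If $y'=-A(s)y$, then $\tilde y=e^{-3\pi s\Omega/2}y$ solves
$$\tilde y'=-\big(\tfrac{3\pi}2\Omega+\tfrac{\sqrt5\pi}2\Sigma\big)\tilde y .$$
The matrix in brackets squares to $-\pi^2I$. Thus $\tilde y(1)=-\tilde y(0)$ and $y(1)=\Omega y(0)$. The symmetric family $A$ therefore swaps the two coordinates, up to sign.

Let $D=\operatorname{diag}(j-m/4)_{j=1}^m$. Fix smooth functions $\chi,\varphi:[0,1]\to[0,1]$ such that:

- $\chi$ vanishes near $0$ and $1$, and equals $1$ on $[\frac13,\frac23]$;
- $\varphi$ equals $0$ on $[0,\frac13]$ and $1$ on $[\frac23,1]$.

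For an integer $k$, *round* $k$ is the interval $[k,k+1]$. In this round we pair the coordinates $(j,j+1)$ with $1\le j<m$ and $j\equiv k\pmod 2$. Define $K(k+s)$ to be
$$\tfrac12\chi(s)\Sigma+\varphi'(s)A(\varphi(s))$$
on each pair, and zero elsewhere. Then $K$ is symmetric, smooth and $2$-periodic. Its derivatives of order at most three are bounded in operator norm, independently of $m$.

Consider $y'=-(D+K(s))y$. In the first and last thirds of a round, the matrix is diagonal. In the middle third, on each pair, it equals $\varphi'A(\varphi)$ plus the mean of the two entries of $D$ times the identity. One round therefore maps $e_j$ to $\pm e^{-\kappa}e_{j'}$, where $\kappa\ge D_{jj}-1$ and $j'$ is the partner of $j$. For an unpaired coordinate, $j'=j$.

Over successive rounds, an index follows the cycle
$$1,2,\dots,m,\ m,m-1,\dots,1 .$$
So the solution operator over $2m$ complete rounds is diagonal, with norm at most
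$$\exp\Big(-2\sum_{j=1}^m(j-m/4-1)\Big)=e^{-m^2/2+m}.$$
By periodicity, the operator over any interval of length $2m$ is conjugate to one of these, through an operator over at most one round. Its norm is thus at most $e^{-m^2/2+3m+O(1)}$. We fix $m_0\ge8$ so that this is at most $1/4$ for all $m\ge m_0$.

To realize this system, let $\zeta$ be a fixed smooth cutoff that equals $1$ near $0$ and vanishes on $[1,\infty)$. Set
$$H=\frac{\bar p}{\ell_0}D,\qquad f(\theta,y)=F_H(y),\qquad R(\theta,y)=-\frac{\zeta(\|y\|^2)}{2\ell_0}\,y^\top K(\theta/\ell_0)\,y .$$
The first three derivatives of $R$ are $O(1/\ell_0)$, uniformly in $m$. Fix an absolute constant $\ell_0\ge2$ that makes them at most $1/4$. In the variable $s=\theta/\ell_0$, equation (12) is exactly $y'=-(D+K(s))y$. Take
$$m=\Big\lfloor\min\Big\{\sqrt{\frac N{2\ell_0}},\ \frac1{2p}\Big\}\Big\rfloor\ge m_0,\qquad\Lambda=pm,\qquad P=2m\ell_0 .$$
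Then $\|H\|\le\Lambda\le1/2$ and $P\le pN/\Lambda$. The Hessian of $f$ is $\rho$-Lipschitz, with $\rho<1/p$. So Lemma C.2 applies. On the axis,
$$\lambda^-=\frac{\bar p}{\ell_0}\Big(\frac m4-1\Big)\ge\frac{pm}{8\ell_0}.$$

**Combining the cases.** In both cases $d=O(\sqrt N)$ and Assumption 1.3 holds. For an absolute constant $a'>0$, every point of the axis satisfies
$$\lambda^-\ge a'\min\big\{1,\ \sqrt N\max\{p,\sqrt{\rho p}\}\big\}\ge a'p .$$
Within distance $p^2e^{-N}$ of the axis, the Hessian changes by at most $pe^{-N}\le a'p/2$. On the event of Lemma C.2, every iterate therefore has at least half of this negative curvature. Substituting $p=\sigma^2/m_0$ and $N=\frac1{100}\log(1/\eta)$, and undoing the scaling, gives (2). ∎
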